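\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Distributed recursive binary identification under unknown adaptive tampering: exact excitation conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study distributed identification from binary observations when nothing is known about the attack. Every node may be attacked, and the flip probabilities may change at each step as functions of the true parameter and the entire past. We show that a random input component, hidden from the attacker for one step, prevents such attacks from deceiving the network. For a fixed threshold and Gaussian noise of unknown variance, we construct a fixed-memory diffusion algorithm. Its confidence ellipsoids are valid under every attack, and it converges at the Lai--Wei rate of the nodes that are not jammed. The relevant information matrix weights each regressor by the fourth power of the probe amplitude. For deterministic nominal regressors, divergence of this matrix is necessary and sufficient for consistency, and the algorithm has the minimax order of error. This gives the exact number of fully captured nodes that can be tolerated, which can be $n-1$ out of $n$. With a dithered threshold, the same algorithm handles any known noise law of bounded second moment. For a fixed threshold and general noise, we characterize identifiability up to a logarithmic factor.
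\end{abstract}

\section{Introduction}

A network of binary sensors can often identify a system that none of its members could identify alone. The convergence theory of such networks has moved from persistent excitation to the condition of Lai and Wei \cite{laiwei}, which asks only that the smallest eigenvalue of the information matrix outgrow the logarithm of the largest. This step was taken for distributed least squares in \cite{xie}, for binary observations in \cite{zzg}, and for a diffusion algorithm with tampered binary observations by Guo and Zhang \cite{gz}.

Two difficulties remain when the tampering is the work of an adversary. The first is \emph{knowledge of the attack}. The algorithms of \cite{gz,wkgz} take constant flip probabilities as inputs. In \cite{gpxzz}, unknown constant probabilities are learned from known bits that are inserted into the stream and assumed to be flipped in the same way as the data. In \cite{blum}, constant attack parameters are estimated with the help of several thresholds. The recent method of \cite{gwxzz} allows unknown nonstationary noise, but does not treat tampering. An adversary, however, has no reason to announce its flip probabilities or to keep them constant.

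The second difficulty is \emph{the number of attacked nodes}. In classical secure estimation, tolerating $m$ arbitrary sensors requires the system to remain observable after any $2m$ sensors are deleted, so fewer than half may be attacked \cite{fawzi}. The corresponding limit for tampered bits, and the cases in which identification is impossible, are left open in \cite{gz}, together with the problem of unknown and time-varying flips. We therefore ask:
\emph{exactly when can a network identify the parameter under an unknown adaptive attack on its bits, and can it do so recursively without persistent excitation?}

Our answer rests on the part of the current input that the attacker has not yet seen, which we call the probe. Regard the probability of receiving a one as a function of the probe. Any attack on the bit changes this curve by an affine map. The attacker thus controls its level and slope, but not the ratio of its curvature to its slope. We turn this ratio into linear estimating equations that hold under every attack.

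Several ingredients have predecessors. Nonlinearity identifies constant misclassification probabilities in \cite{hausman}. Lewbel \cite{lewbel} showed that a continuous regressor which does not affect those probabilities identifies a binary choice model even when they depend on other covariates. This is the population version of our starting point; see \cite{mondal} for discrete instruments. Private excitation is used to detect attacks on a known plant in dynamic watermarking \cite{mo,kumar}. Our integration by parts comes from score matching \cite{hyvarinen,yu}, and our impossibility argument resembles symmetrization of arbitrarily varying channels \cite{csiszar}. What is new here is the recursive estimator for adaptive attacks and feedback regressors, and the exact excitation conditions that go with it.

There are three contributions.
\begin{enumerate}
\item We give a diffusion algorithm that needs no flip probabilities, no inserted bits, and no bound on the number of attacked nodes. Its confidence ellipsoids hold under every attack (Theorem~\ref{thm:growth}), and it attains the Lai--Wei rate of the surviving nodes (Theorem~\ref{thm:rate}). It covers a fixed threshold with Gaussian noise, and a dithered threshold with general noise.
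\item For deterministic nominal regressors, we find the necessary and sufficient excitation condition and the minimax order of error (Theorem~\ref{thm:exact}). To tolerate $m$ captured nodes, the network must remain exciting after deletion of $m$ nodes, rather than $2m$.
\item For a fixed threshold, general noise and any probe law, we find the quantity that governs identifiability, with conditions that match up to a logarithm (Theorem~\ref{thm:general}). Hidden randomness is indispensable, and a two-valued probe is useless.
\end{enumerate}

Section 2 sets up the attack model and the algorithm. Section 3 contains the theorems and their proofs. Section 4 works out three examples, and Section 5 lists what remains open.

\subsection{Preliminaries}

{\bf Notation.} We write $[n]=\{1,\dots,n\}$, $I\{\cdot\}$ for an indicator, $|Q|$ for a determinant, and $\col\{\cdot\}$ for a stacked vector. For $Q\succeq0$, let $\|x\|_Q^2=x^\top Qx$. The first coordinate of $\eta\in\mathbb R^p$ is $\eta^{(1)}=e_1^\top\eta$. The inner product and norm of $L^2(\nu)$ are $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$. The standard normal distribution function is $\Phi$, and $\KL$ is relative entropy. The letter $c$ denotes positive constants that may change between occurrences. They do not depend on time, and depend on the regressors only through the bound $M$ below.

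{\bf Communication graph.} The nodes $[n]$ communicate over an undirected graph with a stochastic weight matrix $A=[a_{ij}]$. For $i\ne j$, $a_{ij}>0$ exactly when $i$ and $j$ are neighbors. Let $D$ be the diameter and $\underline a$ the smallest positive entry of $A$. If $i$ and $j$ are at distance $l$, then $(A^l)_{ij}\ge\underline a^{\,l}$.

\section{Model Formulation}

\subsection{Model Description Under Adaptive Attack}

At time $k\ge0$, node $i$ has the plant and the sensor
\begin{equation}\label{eq:plant}
y_{k+1,i}=\varphi_{k,i}^\top\theta+w_{k+1,i},\qquad s^0_{k+1,i}=I\{y_{k+1,i}\le C_{k,i}\},
\end{equation}
where $\theta\in\mathbb R^p$ is unknown. Unless stated otherwise, $C_{k,i}$ is a known constant $C$. The first coordinate of the regressor is the current input, and
\begin{equation}\label{eq:probe}
\varphi_{k,i}=\bar\varphi_{k,i}+\delta_{k,i}\zeta_{k,i}e_1 .
\end{equation}
Here $\bar\varphi_{k,i}$ is the nominal regressor, $\delta_{k,i}\in[0,1]$ is an amplitude, and $\zeta_{k,i}$ is a random \emph{probe} with law $\nu$. Node $i$ knows all three. An ordinary i.i.d.\ input has this form, as does the diminishing excitation used in adaptive control \cite{chenguo}.

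\noindent{\bf Attacks.} The node receives
\[
s_{k+1,i}=T_{k,i}(s^0_{k+1,i}),
\]
where the attacker chooses the random map $T_{k,i}:\{0,1\}\to\{0,1\}$. Let $\{\F_k\}$ be a filtration to which $\bar\varphi_{k,i}$ and $\delta_{k,i}$ are adapted, and such that $\zeta_{k,i},w_{k+1,i},T_{k,i}$ are $\F_{k+1}$-measurable. Put
\[
p_{k,i}=\Pr\{T_{k,i}(1)=0\mid\F_k\},\qquad q_{k,i}=\Pr\{T_{k,i}(0)=1\mid\F_k\},
\]
and call $g_{k,i}=1-p_{k,i}-q_{k,i}$ the \emph{gain}. These quantities are unknown to the network. The attacker may use $\theta$, all of $\F_k$, and private randomness. Replay, forgery and coordinated attacks are therefore included. As in \cite{gz}, the processors and the links between them are trusted.

\begin{definition}[Survival]
Node $i$ survives at level $\underline g>0$ if $g_{k,i}\ge\underline g$ for all $k$, or $g_{k,i}\le-\underline g$ for all $k$. A node on which no restriction is imposed is called captured.
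\end{definition}

A surviving node may still be attacked at every step. In the model of \cite{gz}, the flip probabilities are constant with $p_i+q_i\ne1$, so every node survives.

\subsection{Identifiability Analysis}

Let $F_{k,i}$ be the distribution function of $w_{k+1,i}$ given $\F_k$. Regard $\varphi_{k,i}$ and $C_{k,i}$ as functions of the probe, and define the \emph{response curve}
\[
G^\eta_{k,i}(\zeta)=F_{k,i}\big(C_{k,i}(\zeta)-\varphi_{k,i}(\zeta)^\top\eta\big).
\]
Under Assumption 3 below,
\begin{equation}\label{eq:mean}
\Pr\{s_{k+1,i}=1\mid\F_k,\zeta_{k,i}\}=q_{k,i}+g_{k,i}G^\theta_{k,i}(\zeta_{k,i}).
\end{equation}
The attacker can thus imitate any affine relation between two response curves. What it cannot imitate is measured by the \emph{blind information}
\begin{equation}\label{eq:blind}
\mathcal I_{t,i}(\eta,\eta')=\sum_{k<t}\ \min_{\alpha,\beta\in\mathbb R}\big\|G^\eta_{k,i}-\alpha G^{\eta'}_{k,i}-\beta\big\|_\nu^2 .
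\end{equation}

\subsection{Assumptions}

\noindent{\bf Assumption 1 (Parameter set).} The parameter lies in a known compact convex set $\Omega$. Let $L=\max_{\eta\in\Omega}\|\eta\|$.

\noindent{\bf Assumption 2 (Regressors).} For a known $M$, we have $\|\varphi_{k,i}(\zeta)\|\le M$ for all $k$, $i$ and $|\zeta|\le1$.

\noindent{\bf Assumption 3 (Hidden probe).} For each $k$ and $i$, the variables $\zeta_{k,i}$, $w_{k+1,i}$ and $T_{k,i}$ are independent given $\F_k$, and $\zeta_{k,i}$ has conditional law $\nu$.

\noindent{\bf Assumption 4 (Graph).} The graph is connected.

\medskip
We work in three settings.
\begin{itemize}
\item[(P)] \emph{Probed input.} The threshold is fixed and $\nu$ is uniform on $[-1,1]$. Also $F_{k,i}(x)=\Phi(x/\sigma)$, where $\sigma$ is unknown and lies in a known interval $[\sigma_-,\sigma_+]\subset(0,\infty)$.
\item[(T)] \emph{Dithered threshold.} Here $\delta_{k,i}=0$, $C_{k,i}=C+\zeta_{k,i}$, and $\nu$ is the standard Cauchy law. The laws $F_{k,i}$ are known and have second moments at most a known $\bar\sigma^2>0$.
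\item[(F)] \emph{Fixed threshold, general laws.} The law $\nu$ is any known law on $[-1,1]$. The laws $F_{k,i}$ are known and have densities between $f_{\min}>0$ and $f_{\max}<\infty$ on $[C-LM,C+LM]$.
\end{itemize}
In (P) and (F), we also assume that $\eta^{(1)}\ge\underline\theta>0$ on $\Omega$, so that the probe reaches the output.

The impossibility results need a complete description of the experiment. Let $\mathcal O_k=\sigma\{\zeta_{l,j},s_{l+1,j}:l<k,\ j\in[n]\}$ be the record of the whole network.

\noindent{\bf Assumption 5 (For lower bounds).} All probes and noises are mutually independent with nonrandom laws. The variables $\bar\varphi_{k,i}$ and $\delta_{k,i}$ are fixed functions of the record $\mathcal O_k$.

An \emph{estimator} is any sequence of $\mathcal O_t$-measurable vectors, so it may be centralized. It is \emph{consistent} if it converges in probability to the true parameter.

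\begin{remark}
Assumption 3 says that the attacker at a node learns about that node's current probe and noise only through the bit $s^0_{k+1,i}$. The probe may be made public one step later. If the pairs $(\zeta_{k,j},w_{k+1,j})$ are conditionally independent across nodes, then $T_{k,i}$ may even depend on the current bits of all other nodes.
\end{remark}

\subsection{Distributed Recursive Projection Algorithm}

The algorithm estimates a vector $\vartheta$ in a compact convex set $\K\subset\mathbb R^d$. At each step, node $i$ forms a symmetric matrix $B_{k,i}$, a vector $b_{k,i}$, and an $\F_k$-measurable matrix $\Delta_{k,i}\succeq0$. We drop the indices in the definitions and write $s=s_{k+1,i}$.

\noindent{\bf Setting (P).} Let $d=p+1$, $\vartheta=(\theta^{(1)}/\sigma^2)\col\{1,\theta\}$, and
\[
\K=\{\kappa\col\{1,\eta\}:\ \eta\in\Omega,\ \underline\theta/\sigma_+^2\le\kappa\le L/\sigma_-^2\}.
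\]
This set is convex. We recover $\theta$ by the map $\col\{x_0,x_*\}\mapsto x_*/x_0$, which is Lipschitz from $\K$ onto $\Omega$. Put
\[
\psi(\zeta)=\col\{C,-\varphi(\zeta)\},\quad \bar\psi=\psi(0),\quad \bar e=\col\{0,e_1\},\quad W(\zeta)=(1-\zeta^2)^2 .
\]
With derivatives taken in $\zeta$ and evaluated at the realized probe, define
\begin{equation}\label{eq:P}
B=\delta^3s\,(W\psi\psi^\top)',\quad b=-\delta^2s\,(W\psi)'',\quad
\Delta=\delta^4\big(\bar\psi\bar\psi^\top+\delta^2\bar e\bar e^\top\big).
\end{equation}

\noindent{\bf Setting (T).} Let $d=p$, $\vartheta=\theta$ and $\K=\Omega$. Put $\omega_0=1/\max\{2\bar\sigma,|C|+LM\}$, and fix a smooth even probability density $\varrho$ supported in $[-\omega_0,\omega_0]$. Let $\chi$ be the characteristic function of $F_{k,i}$. As in deconvolution \cite{stefanski}, define
\[
\Psi_1(x)=\int e^{\mathrm i\omega x}\frac{\varrho(\omega)}{\chi(\omega)}\,d\omega,\qquad
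\Psi_2(x)=\int e^{\mathrm i\omega x}\frac{\mathrm i\varrho'(\omega)}{\chi(\omega)}\,d\omega .
\]
With $\ell_j=-\pi(1+\zeta^2)\Psi_j'(\zeta)$, set
\begin{equation}\label{eq:T}
B=s\,\ell_1\,\varphi\varphi^\top,\qquad b=s\,(\ell_2+C\ell_1)\,\varphi,\qquad \Delta=\varphi\varphi^\top .
\end{equation}

For $Q\succ0$, let $\Pi_Q(x)$ be the point of $\K$ nearest to $x$ in the norm $\|\cdot\|_Q$.

\begin{algorithm}[htbp]
\caption{Distributed Recursive Projection under Unknown Tampering}\label{algo}
\begin{algorithmic}[1]
\State {\bf Initialization:} $S_{0,i}=X_{0,i}=0$, $v_{0,i}=z_{0,i}=0$, $R_{0,i}=I_d$.
\For{$k=0,1,\dots$ and $i\in[n]$}
\State {\bf Adaptation:}
\[
S_{k+1,i}=S_{k,i}+B_{k,i},\quad v_{k+1,i}=v_{k,i}+b_{k,i},\quad R_{k+1,i}=R_{k,i}+\Delta_{k,i}.
\]
\State {\bf Combination:}
\begin{align*}
X_{k+1,i}&=\tfrac12S_{k+1,i}R_{k+1,i}^{-1}S_{k+1,i}+\tfrac12\textstyle\sum_ja_{ij}X_{k,j},\\
z_{k+1,i}&=\tfrac12S_{k+1,i}R_{k+1,i}^{-1}v_{k+1,i}+\tfrac12\textstyle\sum_ja_{ij}z_{k,j}.
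\end{align*}
\State {\bf Projection:} With $P_{k+1,i}=(I_d+X_{k+1,i})^{-1}$, set
\[
\vartheta_{k+1,i}=\Pi_{P_{k+1,i}^{-1}}(P_{k+1,i}z_{k+1,i}),
\]
and let $\theta_{k+1,i}\in\Omega$ be the corresponding parameter.
\EndFor
\end{algorithmic}
\end{algorithm}

Each node stores $O(p^2)$ numbers and sends one matrix and one vector per step. It squares its local equations before they are combined. Consequently, the sign of its gain is irrelevant, and a captured node cannot cancel the information of another node.

\section{Main Results}

Write $\widetilde\vartheta_{t,i}=\vartheta_{t,i}-\vartheta$ and $c_\K=1+\max_{x\in\K}\|x\|^2$. For a nonempty set $H\subseteq[n]$, define
\[
r_t=e+\sum_{j=1}^n\sum_{k<t}\tr\Delta_{k,j},\qquad
\lambda_t^H=\lambda_{\min}\Big(I_d+\sum_{j\in H}\sum_{k<t}\Delta_{k,j}\Big).
\]
The first result places no restriction on the gains.

\begin{theorem}[Growth bound under every attack]\label{thm:growth}
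Let Assumptions 1--4 hold in setting (P) or (T), and let $K$ be the known constant of Lemma~\ref{lem:eq}. For every attack and every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:growth}
\widetilde\vartheta_{t,i}^\top P_{t,i}^{-1}\widetilde\vartheta_{t,i}
\le c_\K\Big[1+(d+1)K^2\Big(d\log r_t+2\log\frac{n(d+1)}{\epsilon}\Big)\Big]
\end{equation}
for all $t\ge1$ and $i\in[n]$. In particular, the left side is $O(\log r_t)$ a.s.
\end{theorem}

Since $r_t\le e+nKt$, every node can compute a confidence ellipsoid from \eqref{eq:growth}. An attacker may stop the ellipsoid from shrinking, but cannot raise the probability that it ever misses $\vartheta$ above $\epsilon$. The proof uses two lemmas.

\begin{lemma}[Estimating equations]\label{lem:eq}
In settings (P) and (T), there are known constants $\gamma,K>0$ and $\F_k$-measurable symmetric matrices $\Gamma_{k,i}\succeq\gamma\Delta_{k,i}$ such that
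\begin{equation}\label{eq:unbiased}
\E[B_{k,i}\mid\F_k]=g_{k,i}\Gamma_{k,i},\qquad \E[b_{k,i}\mid\F_k]=g_{k,i}\Gamma_{k,i}\vartheta .
\end{equation}
Moreover, $\tr\Delta_{k,i}\le K$, and every column $u$ of $[B_{k,i},b_{k,i}]$ satisfies $|x^\top u|\le K\|x\|_{\Delta_{k,i}}$ for all $x\in\mathbb R^d$.
\end{lemma}

\noindent{\bf Proof.} \emph{Setting (P).} Put $m(\zeta)=(C-\varphi(\zeta)^\top\theta)/\sigma$, so that $G=\Phi(m)$. Differentiation gives
\begin{equation}\label{eq:ode}
G'=-\delta\,\frac{\theta^{(1)}}{\sigma}\,\Phi'(m),\qquad G''=\delta\,(\psi^\top\vartheta)\,G'.
\end{equation}
Both $W$ and $W'$ vanish at $\pm1$. Hence \eqref{eq:mean} and integration by parts yield
\begin{align*}
\E[B\mid\F_k]&=-\frac{g\delta^3}{2}\int_{-1}^1W\psi\psi^\top G'\,d\zeta,\\
\E[b\mid\F_k]&=-\frac{g\delta^2}{2}\int_{-1}^1W\psi\,G''\,d\zeta
=-\frac{g\delta^3}{2}\int_{-1}^1W\psi\psi^\top\vartheta\,G'\,d\zeta .
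\end{align*}
This is \eqref{eq:unbiased} with
\[
\Gamma=\frac{\delta^4\theta^{(1)}}{2\sigma}\int_{-1}^1W\,\Phi'(m)\,\psi\psi^\top d\zeta .
\]
The factor $\theta^{(1)}\Phi'(m)/\sigma$ has a known positive lower bound. Since $\psi=\bar\psi-\delta\zeta\bar e$, we have
\[
\int_{-1}^1W\psi\psi^\top d\zeta=\tfrac{16}{15}\bar\psi\bar\psi^\top+\tfrac{16}{105}\delta^2\bar e\bar e^\top,
\]
and so $\Gamma\succeq\gamma\Delta$. Finally,
\begin{equation}\label{eq:psi}
\delta^2|x^\top\psi(\zeta)|\le\sqrt2\,\|x\|_\Delta,\qquad \delta^2|x^\top\psi'|\le\|x\|_\Delta .
\end{equation}
Expand \eqref{eq:P} by the product rule, using $\psi''=0$ and the boundedness of $W,W',W'',\psi,\psi'$. Then \eqref{eq:psi} gives the bound on the columns.

\emph{Setting (T).} On the support of $\varrho$, we have $|\chi-1|\le\omega_0\bar\sigma\le\frac12$, $|\chi'|\le\bar\sigma$ and $|\chi''|\le\bar\sigma^2$. The functions $\Psi_j$ are real by Hermitian symmetry, and they vanish at $\pm\infty$. Two integrations by parts in $\omega$ show that $(1+x^2)\Psi_j'(x)$ is uniformly bounded. Thus $\ell_1$ and $\ell_2$ are bounded, which gives the bound on the columns.

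The Cauchy density is $1/(\pi(1+\zeta^2))$, so
\[
\int\ell_j\,d\nu=0,\qquad \int_x^\infty\ell_j\,d\nu=\Psi_j(x).
\]
Let $x=\varphi^\top\theta-C$, so that $s^0=I\{\zeta\ge x+w\}$. By Assumption 3,
\[
\E[s\,\ell_j\mid\F_k]=g\,\E[\Psi_j(x+w)\mid\F_k].
\]
Taking the expectation inside the Fourier integral cancels $\chi$. The result is $gV(x)$ for $j=1$ and $g\,xV(x)$ for $j=2$, where $V(x)=\int e^{\mathrm i\omega x}\varrho(\omega)\,d\omega$. Since $|\omega_0x|\le1$, we have $V(x)\ge\cos1$. Hence \eqref{eq:unbiased} holds with $\Gamma=V(x)\varphi\varphi^\top$.

In both settings $\tr\Delta$ is bounded by Assumption 2.\hfill$\square$

\medskip
Define
\[
\bar S_{t,j}=\sum_{k<t}g_{k,j}\Gamma_{k,j},\qquad
N_{t,j}=[\,S_{t,j}-\bar S_{t,j},\ v_{t,j}-\bar S_{t,j}\vartheta\,],
\]
and $\xi_{t,j}=\tr(N_{t,j}^\top R_{t,j}^{-1}N_{t,j})$. By \eqref{eq:unbiased}, $N_{t,j}$ is a martingale under every attack. The next lemma is the method of mixtures of \cite{pena,abbasi}.

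\begin{lemma}[Noise bound]\label{lem:noise}
With probability at least $1-\epsilon$, for all $t$ and $j$,
\[
\xi_{t,j}\le(d+1)K^2\Big(d\log r_t+2\log\frac{n(d+1)}{\epsilon}\Big).
\]
If the matrices $\Delta_{k,j}$ are deterministic, then $\E\xi_{t,j}\le d(d+1)K^2$.
\end{lemma}

\noindent{\bf Proof.} Fix $j$, and let $N_t$ be one column of $N_{t,j}$. By Lemma~\ref{lem:eq} and Hoeffding's lemma,
\[
\exp\big(x^\top N_t-\tfrac12K^2x^\top(R_{t,j}-I_d)x\big)
\]
is a supermartingale for each $x$. Averaging over $x\sim\mathcal N(0,K^{-2}I_d)$ shows that
\[
|R_{t,j}|^{-1/2}\exp\big(N_t^\top R_{t,j}^{-1}N_t/(2K^2)\big)
\]
is a supermartingale with initial value one. Apply the maximal inequality for nonnegative supermartingales to all $n(d+1)$ columns, and use $\log|R_{t,j}|\le d\log r_t$. For deterministic $\Delta_{k,j}$, orthogonality of the increments gives $\E N_tN_t^\top\preceq K^2R_{t,j}$, which proves the last claim.\hfill$\square$

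\medskip
\noindent{\bf Proof of Theorem~\ref{thm:growth}.} Fix $t$ and $i$. For $0\le l<t$, put $\varpi_{l,j}=2^{-l-1}(A^l)_{ij}$. These weights have sum at most one. Unrolling the combination step shows that
\[
J(x):=\|x\|^2+\sum_{l,j}\varpi_{l,j}\|S_{t-l,j}x-v_{t-l,j}\|^2_{R_{t-l,j}^{-1}}
\]
equals $x^\top P_{t,i}^{-1}x-2z_{t,i}^\top x$ up to an additive constant. Thus $\vartheta_{t,i}$ minimizes $J$ over $\K$. For any time and node,
\begin{equation}\label{eq:split}
Sx-v=\bar S(x-\vartheta)+N\col\{x,-1\},\qquad
\|N\col\{x,-1\}\|_{R^{-1}}^2\le c_\K\,\xi\quad(x\in\K).
\end{equation}
With $\xi^*_{t,i}=\sum_{l,j}\varpi_{l,j}\xi_{t-l,j}$, it follows that $J(\vartheta)\le c_\K(1+\xi^*_{t,i})$. Optimality over the convex set $\K$ now gives
\begin{equation}\label{eq:basic}
J(\vartheta_{t,i})+\widetilde\vartheta_{t,i}^\top P_{t,i}^{-1}\widetilde\vartheta_{t,i}\le J(\vartheta)\le c_\K(1+\xi^*_{t,i}).
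\end{equation}
Since $J\ge0$ and $r_t$ is nondecreasing, Lemma~\ref{lem:noise} yields \eqref{eq:growth}. As $\epsilon$ is arbitrary, we also have $\xi^*_{t,i}=O(\log r_t)$ a.s.\hfill$\square$

\medskip
We next bound the error in terms of the information that the attack leaves intact. The algorithm is told neither $H$ nor the survival level.

\begin{theorem}[Parameter convergence]\label{thm:rate}
Let Assumptions 1--4 hold in setting (P) or (T). Let $H$ be a nonempty set of nodes, and let the attack outside $H$ be arbitrary.

(a) If every node of $H$ survives, then for every $i\in[n]$,
\[
\|\theta_{t,i}-\theta\|^2=O\Big(\frac{\log r_t}{\lambda_t^H}\Big)\quad\text{a.s.}
\]

(b) Suppose only that no node of $H$ has both positive and negative gains. Put $\Lambda_t^H=\lambda_{\min}\big(\sum_{j\in H}\sum_{k<t}|g_{k,j}|\Delta_{k,j}\big)$. Then for every $i\in[n]$,
\[
(\Lambda_t^H)^2\,\|\theta_{t,i}-\theta\|^2=O(r_t\log r_t)\quad\text{a.s.}
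\]
\end{theorem}

\noindent{\bf Proof.} Write $x=\widetilde\vartheta_{t,i}$, which is bounded. By \eqref{eq:split} and \eqref{eq:basic},
\[
\sum_{l,j}\varpi_{l,j}\|\bar S_{t-l,j}x\|^2_{R_{t-l,j}^{-1}}
\le2J(\vartheta_{t,i})+2c_\K\xi^*_{t,i}\le4c_\K(1+\xi^*_{t,i}).
\]
Fix $j\in H$, and let $l\le D$ be its distance from $i$. If $l<t$, then $\varpi_{l,j}\ge\frac12(\underline a/2)^D$. The Cauchy--Schwarz inequality and $R_{t-l,j}\preceq R_{t,j}$ give
\[
|x^\top\bar S_{t-l,j}x|\le c\,(1+\xi^*_{t,i})^{1/2}\|x\|_{R_{t,j}}.
\]
The gains of node $j$ have one sign, so the left side is at least $\gamma\sum_{k<t-l}|g_{k,j}|\,\|x\|^2_{\Delta_{k,j}}$. The last $l$ terms of the sum over $k<t$ contribute at most $DK\|x\|^2$. Therefore, for every $t\ge1$,
\begin{equation}\label{eq:key}
\sum_{k<t}|g_{k,j}|\,\|x\|^2_{\Delta_{k,j}}\le c\,(1+\xi^*_{t,i})^{1/2}\|x\|_{R_{t,j}}+c\|x\|^2 .
\end{equation}

If $j$ survives at level $\underline g$, the left side of \eqref{eq:key} is at least $\underline g(\|x\|_{R_{t,j}}^2-\|x\|^2)$. Solving the quadratic inequality gives $\|x\|^2_{R_{t,j}}\le c(1+\xi^*_{t,i})$, where $c$ depends on $\underline g$. Sum over $j\in H$ and use $\|\theta_{t,i}-\theta\|\le c\|x\|$ to obtain
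\begin{equation}\label{eq:pathwise}
\lambda_t^H\|\theta_{t,i}-\theta\|^2\le c\,(1+\xi^*_{t,i}).
\end{equation}
This proves (a).

For (b), sum \eqref{eq:key} over $j\in H$ and use $\|x\|_{R_{t,j}}\le\sqrt{r_t}\,\|x\|$. This gives $\Lambda_t^H\|x\|\le c\sqrt{r_t(1+\xi^*_{t,i})}$.\hfill$\square$

\medskip
In setting (T) with $H=[n]$, part (a) is the parameter error bound of \cite{gz}, with the same excitation matrix, for an unknown adaptive attack. In setting (P), the matrix carries the weights $\delta_{k,i}^4$. The next theorem shows that these weights are forced.

For $0\le m<n$ and $\underline g\in(0,1)$, let $\mathcal A(m,\underline g)$ be the class of attacks under which at least $n-m$ nodes survive at level $\underline g$. Put
\[
\lambda_t^{(m)}=\min_{|H|=n-m}\lambda_t^H .
\]

\begin{theorem}[Exact excitation condition and node tolerance]\label{thm:exact}
Let Assumptions 1--5 hold, let $\Omega$ have nonempty interior, and let $\bar\varphi_{k,i}$ and $\delta_{k,i}$ be deterministic. Consider setting (P) with $\sigma_-<\sigma_+$, or setting (T) with noise densities uniformly bounded on $\mathbb R$.

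(a) There are $c_1,c_2>0$ such that, for all $t\ge1$ and $i\in[n]$,
\[
\frac{c_1}{\lambda_t^{(m)}}\le\inf_{\hat\theta_t}\sup\E\|\hat\theta_t-\theta\|^2
\le\sup\E\|\theta_{t,i}-\theta\|^2\le\frac{c_2}{\lambda_t^{(m)}} .
\]
The suprema are over $\theta\in\Omega$, attacks in $\mathcal A(m,\underline g)$, and, in (P), $\sigma\in[\sigma_-,\sigma_+]$.

(b) An estimator that is consistent for all these parameters and attacks exists if and only if $\lambda_t^{(m)}\to\infty$. In that case, Algorithm~\ref{algo} is such an estimator at every node.
\end{theorem}

The largest number of captured nodes that can be tolerated is therefore the largest $m$ with $\lambda_t^{(m)}\to\infty$. The proof needs a lemma on imitation and a lemma on matching response curves.

\begin{lemma}[Imitation]\label{lem:imitate}
Let Assumption 5 hold for two systems with the same input rule, parameters $\theta\ne\tilde\theta$, and response curves $G_{k,i}$ and $\tilde G_{k,i}$. Let $g_k\in(0,1)$ be deterministic, and let $\alpha_{k,i},\beta_{k,i}$ be $\mathcal O_k$-measurable for $i\in H$. Suppose that
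\begin{equation}\label{eq:flips}
\tilde q_{k,i}:=\tfrac12+g_k(\beta_{k,i}-\tfrac12),\qquad
1-\tilde p_{k,i}:=\tfrac12+g_k(\alpha_{k,i}+\beta_{k,i}-\tfrac12)
\end{equation}
lie in $[c_0,1-c_0]$ for a constant $c_0>0$.

Attack the nodes of $H$ by conditionally independent flips, with probabilities $p_{k,i}=q_{k,i}=(1-g_k)/2$ in the first system and $(\tilde p_{k,i},\tilde q_{k,i})$ in the second. The gains are then $g_k$ and $g_k\alpha_{k,i}$. In both systems, replace the bits outside $H$ by fair coins. Let $\mathbb P$ and $\tilde{\mathbb P}$ be the laws of the record, and put
\[
\Sigma_t=\sum_{k<t}\sum_{i\in H}g_k^2\,\|G_{k,i}-\alpha_{k,i}\tilde G_{k,i}-\beta_{k,i}\|_\nu^2 .
\]
Then $\KL(\mathbb P\|\tilde{\mathbb P})\le(2/c_0)\,\E\Sigma_t$ on $\mathcal O_t$. If $\mathbb P\{\Sigma_\infty<\infty\}>0$, no estimator is consistent in both systems.
\end{lemma}

\noindent{\bf Proof.} Given the record and the current probes, the new bits are independent. At a node of $H$, their means in the two systems are
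\[
\mu=\tfrac12+g_k(G-\tfrac12),\qquad \tilde\mu=\tfrac12+g_k(\alpha\tilde G+\beta-\tfrac12).
\]
By \eqref{eq:flips}, $\tilde\mu\in[c_0,1-c_0]$. The relative entropy of the two Bernoulli laws is therefore at most
\[
\frac{(\mu-\tilde\mu)^2}{\tilde\mu(1-\tilde\mu)}\le\frac{2}{c_0}(\mu-\tilde\mu)^2 .
\]
The probes and the remaining bits have the same conditional laws in both systems. The chain rule gives the first claim, and gives it also with $t$ replaced by any bounded stopping time of the record.

Choose $N$ with $\mathbb P\{\Sigma_\infty\le N\}>0$, and let $\tau=\inf\{k:\Sigma_{k+1}>N\}$. This is a stopping time because $\Sigma_{k+1}$ is $\mathcal O_k$-measurable. On $\mathcal O_{\tau\wedge t}$, the relative entropy is at most $2N/c_0$.

Suppose that $\hat\theta_t$ is consistent in both systems. The event
\[
E_t=\{\tau\ge t,\ \|\hat\theta_t-\theta\|<\|\theta-\tilde\theta\|/2\}
\]
belongs to $\mathcal O_{\tau\wedge t}$. It satisfies $\mathbb P(E_t)\to\mathbb P\{\tau=\infty\}>0$ and $\tilde{\mathbb P}(E_t)\to0$. By data processing, the relative entropy is at least $\mathbb P(E_t)\log(1/\tilde{\mathbb P}(E_t))-\log2$, which diverges. This is a contradiction.\hfill$\square$

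\begin{lemma}[Matching response curves]\label{lem:match}
Consider two admissible systems in setting (P), or in setting (T) with the same uniformly bounded noise densities. There are $\alpha,\beta$, determined by the two systems and by $(\bar\varphi,\delta)$, such that
\[
|\alpha-1|+|\beta|\le c\|\vartheta-\tilde\vartheta\|,\qquad
\|G-\alpha\tilde G-\beta\|_\nu\le c\|\vartheta-\tilde\vartheta\|_\Delta .
\]
\end{lemma}

\noindent{\bf Proof.} In (T), take $\alpha=1$ and $\beta=0$. In (P), let
\[
Z=\frac{\theta^{(1)}}{\sigma}\,\Phi'\Big(\frac{C-\bar\varphi^\top\theta}{\sigma}\Big),
\]
and define $\tilde Z$ in the same way. Take $\alpha=Z/\tilde Z$ and $\beta=G(0)-\alpha\tilde G(0)$. The pair $(\theta,\sigma)$ is a Lipschitz function of $\vartheta$, and $\tilde Z$ is bounded away from zero. This gives the first bound.

Solving \eqref{eq:ode}, we find
\[
G'(\zeta)-\alpha\tilde G'(\zeta)=-\delta Z\Big[\exp\Big(\delta\int_0^\zeta\psi^\top\vartheta\Big)-\exp\Big(\delta\int_0^\zeta\psi^\top\tilde\vartheta\Big)\Big].
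\]
The exponents are bounded. By \eqref{eq:psi}, the right side is at most $c\|\vartheta-\tilde\vartheta\|_\Delta$ in absolute value. Integrating from $\zeta=0$, where $G-\alpha\tilde G-\beta$ vanishes, proves the second bound.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:exact}.} By \eqref{eq:pathwise}, every attack in the class satisfies $\lambda_t^{(m)}\|\theta_{t,i}-\theta\|^2\le c(1+\xi^*_{t,i})$ along each path. Lemma~\ref{lem:noise} bounds $\E\xi^*_{t,i}$ by a constant. This proves the upper bound in (a) and sufficiency in (b).

\emph{(i) Alternatives in any direction.} We claim that there are $\varepsilon_0,c>0$ with the following property. For every unit vector $u\in\mathbb R^d$ and every $0<\varepsilon\le\varepsilon_0$, there are two admissible systems such that
\begin{equation}\label{eq:pair}
\tilde\vartheta=\vartheta+\varepsilon u,\qquad \|\tilde\theta-\theta\|\ge c\,\varepsilon .
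\end{equation}
This is immediate in (T). In (P), fix an interior value of $\sigma$ and two distinct interior points of $\Omega$. The map $(\theta,\sigma)\mapsto\vartheta$ is a local diffeomorphism, so sufficiently small perturbations of either point are admissible. For $u=\col\{u_0,u_*\}$,
\[
\tilde\theta-\theta=\frac{\varepsilon\,(u_*-u_0\theta)}{\theta^{(1)}/\sigma^2+\varepsilon u_0}.
\]
The vector $u_*-u_0\theta$ cannot vanish at both points. By compactness of the unit sphere, its norm at one of them is bounded below uniformly in $u$. This proves \eqref{eq:pair}.

\emph{(ii) The attacks.} Fix $g\in(\underline g,1)$ and a set $H$ of $n-m$ nodes. Take $\alpha_{k,i},\beta_{k,i}$ from Lemma~\ref{lem:match}. Decrease $\varepsilon_0$ so that $|\alpha-1|+|\beta|\le(1-g)/4$ and $g\alpha\ge\underline g$. Then Lemma~\ref{lem:imitate} applies with $g_k=g$ and $c_0=(1-g)/4$. Both attacks belong to $\mathcal A(m,\underline g)$, and
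\begin{equation}\label{eq:Sigma}
\Sigma_t\le c\,\varepsilon^2\sum_{j\in H}\sum_{k<t}\|u\|^2_{\Delta_{k,j}} .
\end{equation}

\emph{(iii) The minimax bound.} Choose $H$ with $\lambda_t^H=\lambda_t^{(m)}$, and let $u$ be a corresponding unit eigenvector. Take $\varepsilon=\varepsilon_1/(\lambda_t^{(m)})^{1/2}$, where $\varepsilon_1\le\varepsilon_0$ is a small constant. By \eqref{eq:Sigma}, the relative entropy on $\mathcal O_t$ is at most $1/2$. By Pinsker's inequality, so is the total variation distance. Le Cam's two-point bound \cite{tsybakov} shows that one of the two risks is at least $\|\tilde\theta-\theta\|^2/16$. This is at least $c_1/\lambda_t^{(m)}$ by \eqref{eq:pair}.

\emph{(iv) Necessity.} Suppose that $\lambda_t^{(m)}$ does not diverge. There are finitely many sets $H$, and each $\lambda_t^H$ is nondecreasing, so one of them is bounded. Let $u$ be a limit point of the corresponding unit eigenvectors. Monotonicity gives $\sum_{j\in H}\sum_k\|u\|^2_{\Delta_{k,j}}<\infty$. With $\varepsilon=\varepsilon_0$, \eqref{eq:Sigma} yields $\Sigma_\infty<\infty$, and Lemma~\ref{lem:imitate} excludes a consistent estimator.\hfill$\square$

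\begin{remark}
The constant $g$ in this proof may be arbitrarily close to one, and the flip probabilities on $H$ are at most $1-g$. The fourth-power condition is thus necessary even against an attacker who flips an arbitrarily small fraction of the bits and fixes its probabilities in advance.
\end{remark}

Our last theorem treats a fixed threshold with general noise and probe laws. Put
\[
\rho=\frac{f_{\max}L}{f_{\min}\underline\theta},\qquad g_*=\frac1{4\rho+2},\qquad
\mathcal I_t^H=\sum_{i\in H}\mathcal I_{t,i}.
\]

\begin{theorem}[General noise and probes]\label{thm:general}
Let Assumptions 1--3 hold in setting (F).

(a) There is a single procedure, computed from the regressors, probes, received bits and known laws, whose estimate $\hat\theta_t$ has the following property. Under every attack, and for every set $H$ of surviving nodes,
\[
\mathcal I_t^H(\theta,\hat\theta_t)=O(\log t)\quad\text{a.s.}
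\]
Thus $\hat\theta_t\to\theta$ a.s.\ if $\inf_{\eta\in\Omega,\,\|\eta-\theta\|\ge\varepsilon}\mathcal I_t^H(\theta,\eta)/\log t\to\infty$ a.s.\ for every $\varepsilon>0$.

(b) Let Assumption 5 hold, and let $\eta\in\Omega\setminus\{\theta\}$. Attack the system $\theta$ by independent flips of probability $(1-g_*)/2$ on $H$ and $1/2$ elsewhere. Suppose that $\mathcal I_\infty^H(\theta,\eta)<\infty$ with positive probability. Then there is an attack on the system $\eta$, under which all nodes of $H$ survive at level $g_*/\rho$, such that no estimator is consistent in both systems.
\end{theorem}

\noindent{\bf Proof.} Let $h_{k,i}^{\eta,\eta'}=G_{k,i}^\eta-\alpha G_{k,i}^{\eta'}-\beta$ be the minimizing residual in \eqref{eq:blind}. It is orthogonal to $1$ and to $G_{k,i}^{\eta'}$. For $\zeta<\zeta'$, the difference $G^\eta(\zeta)-G^\eta(\zeta')$ lies between $f_{\min}\underline\theta\,\delta(\zeta'-\zeta)$ and $f_{\max}L\,\delta(\zeta'-\zeta)$. With independent $\zeta,\zeta'\sim\nu$,
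\[
\alpha=\frac{\E\,(G^\eta(\zeta)-G^\eta(\zeta'))(G^{\eta'}(\zeta)-G^{\eta'}(\zeta'))}{\E\,(G^{\eta'}(\zeta)-G^{\eta'}(\zeta'))^2}\in[\rho^{-1},\rho].
\]
If the denominator vanishes, both curves are constant $\nu$-almost everywhere, and we take $\alpha=1$. Since $\beta=\int(G^\eta-\alpha G^{\eta'})\,d\nu$, we have
\begin{equation}\label{eq:ab}
\beta\in[-\rho,1],\qquad \alpha+\beta\in[0,1+\rho],\qquad |h^{\eta,\eta'}_{k,i}|\le1+\rho .
\end{equation}

For (b), \eqref{eq:ab} shows that the numbers in \eqref{eq:flips} lie in $[\frac14,\frac34]$ when $g_k=g_*$. Lemma~\ref{lem:imitate} applies with $\Sigma_t=g_*^2\,\mathcal I_t^H(\theta,\eta)$.

For (a), we use pairwise tests in the manner of \cite{birge}. For $t\ge3$, let $\Omega_t\subset\Omega$ be a deterministic $1/t$-net with $O(t^p)$ points. Define
\[
U_{t,i}(\eta,\eta')=\sum_{k<t}h_{k,i}^{\eta,\eta'}(\zeta_{k,i})\,s_{k+1,i},\qquad
Y_t(\eta')=\max_{i\in[n],\,\eta\in\Omega_t}\frac{|U_{t,i}(\eta,\eta')|}{\sqrt{\mathcal I_{t,i}(\eta,\eta')+\log t}},
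\]
and let $\hat\theta_t$ minimize $Y_t$ over $\Omega_t$. By \eqref{eq:mean}, the compensator of $U_{t,i}$ is
\[
\bar U_{t,i}(\eta,\eta')=\sum_{k<t}g_{k,i}\langle h_{k,i}^{\eta,\eta'},G_{k,i}^\theta\rangle_\nu .
\]

\emph{(i) Uniform deviation.} The increments of $U-\bar U$ are bounded by $B_0=2(1+\rho)$. Their conditional variances sum to at most $\mathcal I=\mathcal I_{t,i}(\eta,\eta')$, and $\mathcal I\le t$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E\exp\big(\pm x(U-\bar U)-x^2\mathcal I\big)\le1\qquad(0<x\le1/B_0).
\]
Hence $|U-\bar U|\le x\mathcal I+(2p+3)(\log t)/x$ outside an event of probability $2t^{-2p-3}$. Take a union over $i$, over $\eta,\eta'\in\Omega_t$, and over $x=1/(B_0j)$ with $j\in[t]$. The total probability is $O(t^{-2})$. Now choose $j=\max\{1,\lceil\sqrt{\mathcal I/\log t}\,\rceil\}$. By the Borel--Cantelli lemma, almost surely for all large $t$ and all $i,\eta,\eta'$,
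\begin{equation}\label{eq:dev}
|U-\bar U|\le c\sqrt{(\mathcal I+\log t)\log t}.
\end{equation}

\emph{(ii) Comparison with the truth.} Let $\theta^*\in\Omega_t$ be within $1/t$ of $\theta$. Then $|G^\theta-G^{\theta^*}|\le f_{\max}M/t$, so replacing $G^\theta$ by $G^{\theta^*}$ changes $\bar U$ by at most a constant. Orthogonality gives $|\bar U_{t,i}(\eta,\theta^*)|\le c$ for all $\eta$ and $i$. By \eqref{eq:dev},
\[
Y_t(\hat\theta_t)\le Y_t(\theta^*)\le c\sqrt{\log t}.
\]

Let node $i$ survive at level $\underline g$, and put $\mathcal I=\mathcal I_{t,i}(\theta^*,\hat\theta_t)$. Since $\langle h^{\theta^*,\eta'},G^{\theta^*}\rangle_\nu=\|h^{\theta^*,\eta'}\|_\nu^2$, we obtain
\[
\underline g\,\mathcal I\le|\bar U_{t,i}(\theta^*,\hat\theta_t)|+c\le c\sqrt{(\mathcal I+\log t)\log t}.
\]
Thus $\mathcal I=O(\log t)$. Distance to a subspace is $1$-Lipschitz, so $\mathcal I_{t,i}(\theta,\hat\theta_t)\le2\mathcal I+c/t$. Summing over $i\in H$ proves (a).\hfill$\square$

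\begin{remark}
Part (b) has three immediate consequences.
\begin{enumerate}
\item If $\delta_{k,i}=0$, or if the probe takes only two values, then $\mathcal I_t^H\equiv0$. Unknown time-varying flips then make identification impossible, however exciting the regressors are. This applies in particular to the predictable regressors of \cite{gz}.
\item If the noise densities are uniformly Lipschitz, matching value and slope at $\zeta=0$ leaves a residual of order $\delta^2$. For deterministic amplitudes, $\sum_k\sum_{i\in H}\delta_{k,i}^4=\infty$ is then necessary, whatever the probe law.
\item If the noise is Laplace and $[C-LM,C+LM]$ lies in one tail, two parameters with the same first coordinate have affinely related curves. A lower bound on the density is therefore not enough for blind identification with a fixed threshold.
\end{enumerate}
\end{remark}

\section{Examples}

The following examples are analytic. They use setting (P) with $C\ne0$, $\sigma_-<\sigma_+$, Assumption 5, and a set $\Omega$ with nonempty interior. The amplitudes are $\delta_{k,i}=(k+1)^{-a}$ with $a\ge0$.

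\noindent{\bf Example 1 (Number of captured nodes).} Let $n\ge p+1$, and let node $i$ have a constant nominal regressor $\bar\varphi_i$. Assume that any $p+1$ of the vectors $\bar\psi_1,\dots,\bar\psi_n,\bar e$ are linearly independent. By \eqref{eq:P},
\[
\lambda_t^H\asymp
\begin{cases}
\sum_{k\le t}k^{-4a},&|H|\ge p+1,\\
\sum_{k\le t}k^{-6a},&|H|=p,\\
1,&|H|<p.
\end{cases}
\]
Theorem~\ref{thm:exact} gives three regimes.
\begin{itemize}
\item For $a\le1/6$, exactly $n-p$ captured nodes can be tolerated.
\item For $1/6<a\le1/4$, exactly $n-p-1$ can be tolerated. No node can then identify $\theta$ alone.
\item For $a>1/4$, identification is impossible even if all nodes survive.
\end{itemize}

\noindent{\bf Example 2 (FIR systems).} Let $\varphi_{k,i}=\col\{u_{k,i},\dots,u_{k-p+1,i}\}$, where $u_{k,i}=\bar u+\delta_{k,i}\zeta_{k,i}$ and $u_{k,i}=\bar u$ for $k<0$. A fixed invertible linear map sends $\bar\psi_{k,i}$ to
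\[
\col\{1,\,0,\,\delta_{k-1,i}\zeta_{k-1,i},\dots,\delta_{k-p+1,i}\zeta_{k-p+1,i}\}
\]
and sends $\bar e$ to the second coordinate vector, up to sign.

Let $a<1/6$. In these coordinates, the first diagonal entry of $\sum_{k<t}\Delta_{k,i}$ has order $t^{1-4a}$, and the others have order $t^{1-6a}$. By the martingale strong law, each off-diagonal entry is a.s.\ negligible relative to the geometric mean of its two diagonal entries. Hence one surviving node suffices, and Theorem~\ref{thm:rate} gives
\[
\|\theta_{t,i}-\theta\|^2=O(t^{6a-1}\log t)\quad\text{a.s.}
\]
at every node. In particular, an ordinary i.i.d.\ uniform input tolerates $n-1$ captured nodes and gives the rate $O(\log t/t)$.

Now let $a>1/6$. A unit vector $x$ orthogonal to $\col\{C,-\bar u,\dots,-\bar u\}$ satisfies $\|x\|^2_{\Delta_{k,i}}=O(k^{-6a})$. Steps (i) and (ii) in the proof of Theorem~\ref{thm:exact} do not use determinism of the regressors. Together with Lemma~\ref{lem:imitate}, they show that no estimator is consistent, even when all nodes survive.

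\noindent{\bf Example 3 (Almost all bits forged).} Take the network of Example 1 with $a=0$. At each node, the attacker passes the true bit with probability $g_k$. Otherwise it substitutes any bit computed from the past, for instance one simulated with a false parameter. The gain is $g_k$, so $\Lambda_t^{[n]}\asymp\sum_{k<t}g_k$. By Theorem~\ref{thm:rate}(b), all nodes converge almost surely if
\[
\sum_{k<t}g_k\Big/\sqrt{t\log t}\to\infty .
\]
It is thus enough that about $t^{1/2+\varepsilon}$ of the first $t$ bits are genuine.

The exponent $1/2$ is sharp. Take $g_k=\frac12(k+1)^{-1/2-\varepsilon}$, and let the forged bits be fair coins. Lemma~\ref{lem:imitate} with $\alpha=1$ and $\beta=0$ shows that no estimator is consistent for two distinct parameters.

\section{Conclusion}

An attacker who controls the bits of a sensor network, but does not see its current probes, can erase information without being able to deceive the estimator. We gave a recursive diffusion algorithm with this property. For deterministic nominal regressors, we also determined the exact excitation condition, the minimax order of error, and the number of captured nodes that can be tolerated.

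Some questions remain. With a fixed threshold, the recursive algorithm requires Gaussian noise with a common variance. The estimator for general noise is not recursive, and its sufficient condition exceeds the necessary one by a logarithm. It would be useful to remove both limitations, to obtain regret bounds for adaptive control, and to allow attacks on the messages between nodes.

\end{document}
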